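# Optimal estimation at every bounded block decreasing density, and the limits of tree histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density on $(0,1)^d$ that is bounded by $B$ and non-increasing in each coordinate. We show that the difficulty of estimating $f$ in $L_1$ from $n$ observations is governed by one number, the integral $\Psi_n(f)$ of its pointwise Hellinger modulus. Consider the monotone densities bounded by $2B$ and within distance $r=\min(1,\Psi_n(f))$ of $f$. Their minimax risk is of order $r$, for every $f$, $B$ and $n$, with constants depending only on $d$. One estimate, built from overlapping boxes and free of parameters, always attains it.

We then compare histograms with this benchmark. For $d\le2$, a dyadic tree chosen with knowledge of $f$ attains it within a factor $O(\sqrt B)$. For $d\ge4$, there is a density at which every histogram on a non-random partition into boxes loses a factor of order $\log n$. For $d\ge6$ and infinitely many $n$, there is a density at which every histogram on dyadic boxes loses a power of $n$, however the boxes are selected from the data.

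**MSC2020 subject classification.** Primary 62G07, 62C20; secondary 42B25, 52C17.

## 1. Introduction

We wish to estimate a density $f$ on $(0,1)^d$ from an i.i.d. sample $X_1,\dots,X_n$, measuring the error in $L_1$. A *box* $R$ is a product of intervals. We write $\lambda(R)$ for its volume, $p(R)=\int_Rf$ for its probability, and $N(R)$ for the number of data points in it. The histogram on a partition into boxes takes the value
$$
\frac{N(R)}{n\lambda(R)}
$$
on each box $R$.

Devroye and Hamdan (2022 [11]) grow the partition as a dyadic tree whose cells decide from a few local counts whether to split. Devroye and Reddad (2019 [13]) study a discrete relative. For non-increasing densities on $[0,1]$ bounded by $B$, the expected error in [11] is $O(B^{2/3}n^{-1/3})$. That paper proposes binary or $2^d$-ary trees for *block decreasing* densities, meaning those that are non-increasing in each coordinate. We write $\mathcal M_B$ for the class of block decreasing densities bounded by $B$.

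What does such a design cost? Worst-case rates cannot tell us. For large enough $B$ and $n$, the minimax risk over $\mathcal M_B$ is of order
$$
\left(\frac{\log^d(1+B)}{n}\right)^{1/(d+2)},
$$
and a fixed grid attains it (Birgé, 1987 [5]; Biau and Devroye, 2003 [4]). The purpose of a tree is to fit the density at hand. To judge it, we must know the best error achievable near each individual density.

We determine this error up to constant factors in every dimension, with no smoothness assumption and no asymptotics. It is attained by a max–min estimate that only uses the counts and volumes of boxes. These boxes overlap. We show that overlap is unnecessary in the plane, where a suitable dyadic tree does as well for fixed $B$. From dimension four onwards, no fixed partition into boxes does as well at every density. From dimension six onwards, no splitting rule of any complexity can make a dyadic tree histogram optimal at every density.

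For $d=1$, Birgé (1989 [6]) compared Grenander's estimate with the best histogram at each density. Benchmarks based on a local version of the modulus of Donoho and Liu (1991 [14]) were developed for univariate regression by Cai, Low and Xia (2013 [8]) and Cai and Low (2015 [7]).

In multivariate isotonic regression, the max–min estimate over boxes is due to Fokianos, Leucht and Neumann (2020 [16]). Adaptation to piecewise constant functions and to functions of few variables was studied by Han, Wang, Chatterjee and Samworth (2019 [17]) and Deng and Zhang (2020 [10]). Han and Zhang (2020 [18]) and Datta, Mukherjee and Sen (2024 [9]) prove local asymptotic optimality at smooth points. We know of no earlier lower bound that matches an estimate at every multivariate monotone function.

Our main tool is a covering lemma for monotone sets. It is modelled on the Macbeath regions and cap coverings of convex geometry (Ewald, Larman and Rogers, 1970 [15]; Bárány and Larman, 1988 [2]). We first state the results, then study a deterministic band around $f$, and finally derive the four theorems from it. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

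## 2. An estimate that is optimal at every density

Inequalities between vectors hold in every coordinate, and $[u,v]$ is the box with corners $u\le v$. Fix $f\in\mathcal M_B$. Call a block decreasing function $g:(0,1)^d\to[0,2B]$ *admissible* if
$$
\int(\sqrt g-\sqrt f)^2\le\frac1n .
$$
We do not require $g$ to integrate to one. Define
$$
\Psi_n(f)=\int\sup_{g\text{ admissible}}|g(x)-f(x)|\,dx ,
$$
suppressing $B$ in the notation. The choice $g=(1-n^{-1/2})^2f$ shows that $\Psi_n(f)\ge n^{-1/2}$. Proposition 6 gives an equivalent formula that is easier to evaluate.

Our estimate is the density version of the one in [16]:
$$
f_n(x)=\sup_{v>x}\ \inf_{u<x}\ \frac{N[u,v]}{n\lambda[u,v]},\qquad u,v\in(0,1)^d .
$$
It has no parameter and does not use $B$. For $d=1$ it is Grenander's estimate. Below, $\mathbf E_g$ refers to a sample drawn from $g$.

**Theorem 1.** *For all $n\ge1$, $f\in\mathcal M_B$ and $g\in\mathcal M_{2B}$,*
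$$
\mathbf E_g\int|f_n-g|\le C\left(\Psi_n(f)+\int|g-f|\right).
$$

No lower bound can hold at $f$ alone, because an estimate may simply output $f$. We therefore consider the neighbourhoods
$$
\mathcal N(f,r)=\Big\{g\in\mathcal M_{2B}:\int|g-f|\le r\Big\}.
$$

**Theorem 2.** *For all $n\ge1$, $f\in\mathcal M_B$ and $0<r\le\min(1,\Psi_n(f))$,*
$$
\inf_{\text{all estimates }g_n}\ \sup_{g\in\mathcal N(f,r)}\mathbf E_g\int|g_n-g|\ge cr .
$$

*Remark 1.* Normalizing $f_n$ to be a density at most doubles its error, and makes that error at most 2. Thus, for $r=\min(1,\Psi_n(f))$, the normalized estimate is minimax over $\mathcal N(f,r)$ up to a constant factor, simultaneously for all $f$. An estimate that is told $f$ gains at most a constant factor on this neighbourhood.

Write $f(R)=p(R)/\lambda(R)$. The benchmark obeys the usual bias–variance bound for histograms, with a remainder.

**Corollary 3.** *For $f\in\mathcal M_B$ and every partition $\mathcal P$ of the cube into $k$ boxes,*
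$$
c\,\mathbf E_f\int|f_n-f|\le\Psi_n(f)\le C\sum_{R\in\mathcal P}\left(\int_R|f-f(R)|+\sqrt{\frac{p(R)}n}\right)+\frac{Ck\log^d(enB)}n .
$$

*Proof.* See Appendix A3. ∎

For example, a fixed density that is constant on finitely many boxes has $\Psi_n(f)=O(n^{-1/2})$. One that depends on only $s$ coordinates has $\Psi_n(f)=O(n^{-1/(s+2)})$, as is seen from a regular grid in those coordinates.

## 3. The price of trees and partitions

A *dyadic box* is a product of dyadic intervals. A *dyadic tree* starts from the cube and repeatedly halves one side of a cell.

**Theorem 4.** *Let $d\le2$ and $f\in\mathcal M_B$. There is a finite dyadic tree, depending on $f$ and $n$, whose histogram $g_n$ satisfies*
$$
\mathbf E_f\int|g_n-f|\le C\left(\Psi_n(f)+\sqrt{B/n}\right)\le 2C\sqrt B\,\Psi_n(f).
$$

This is an existence statement. We do not claim that a cellular rule finds the tree.

**Theorem 5.** *Let $B=4/3$.*

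*(i) Let $d\ge4$, and let $f$ be uniform on $\{x:x_1+x_2<1\text{ or }x_3+x_4<1\}$. For all large $n$, and every histogram $g_n$ on a finite non-random partition into boxes,*
$$
\Psi_n(f)\le\frac{C\log n}{\sqrt n},\qquad \mathbf E_f\int|g_n-f|\ge\frac{c\log^2n}{\sqrt n}.
$$

*(ii) Let $d\ge6$ and $n=m^8$, where $m\ge4$ is a power of two. There is $f\in\mathcal M_B$ such that, for every histogram $g_n$ on a partition into dyadic boxes,*
$$
\Psi_n(f)\le Cn^{-7/16},\qquad \mathbf E_f\int|g_n-f|\ge\frac{c\,n^{-3/8}}{\log^dn}.
$$
*Here the partition may depend in any way on $f$, the data and auxiliary randomness.*

Part (ii) covers the binary and $2^d$-ary tree histograms proposed in [11], whatever their splitting rule.

## 4. The deterministic band around $f$

### 4.1. Notation and main proposition

Put $F=\sqrt f$ and $\varepsilon(R)=(n\lambda(R))^{-1/2}$. Define
$$
\alpha(x)=\inf_{v>x}\{F(x)-F(v)+\varepsilon[x,v]\},\qquad
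\beta(x)=\inf_{u<x}\{F(u)-F(x)+\varepsilon[u,x]\}.
$$
For a ceiling $T\ge2\sup f$, let
$$
\underline f=(F-\alpha)_+^2,\qquad \overline f=\min\{T,(F+\beta)^2\},\qquad \Phi_T(f)=\int(\overline f-\underline f).
$$
Unless stated otherwise, $T=2B$ and $\Phi=\Phi_{2B}(f)$.

**Proposition 6.** *For $f\in\mathcal M_B$, we have $\Psi_n(f)\le\Phi\le C\Psi_n(f)$.*

We work in $Z=(0,1)^d\times(0,\sqrt T)$ with the measure $\mu(dx,ds)=2s\,dx\,ds$. The subgraph
$$
G=\{(x,s)\in Z:s<F(x)\}
$$
is a *lower set*: it contains every point of $Z$ lying below one of its points. The $L_1$ distance between two functions is the $\mu$-measure of the symmetric difference of their subgraphs.

The *size* of a non-negative vector $h\in\mathbb R^{d+1}$ is
$$
\sigma(h)=n\,h_1\cdots h_d\,h_{d+1}^2 .
$$
The *depth* of $z\in Z$ is
$$
D(z)=\begin{cases}\sup\{\sigma(h):h\ge0,\ z+h\in G\},&z\in G,\\ \sup\{\sigma(h):h\ge0,\ z-h\in Z\setminus G\},&z\notin G.\end{cases}
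$$
Let $W_t=\{D\le t\}$. Points of depth zero form a null set, since a line parallel to $(1,\dots,1)$ contains at most two of them.

### 4.2. Preliminary lemmas

For a box $K$, let $aK$ be its dilate by the factor $a$ about its centre.

**Lemma 7.** *We have $\mu(W_1)=\Phi_T(f)$. For $a\ge1$, $t>0$ and any box $K\subset Z$,*
$$
\mu(W_{at})\le a\,\mu(W_t),\qquad \mu(aK\cap Z)\le a^{d+2}\mu(K).
$$

*Proof.* Define $\alpha_t,\beta_t$ like $\alpha,\beta$, with $\sqrt t\,\varepsilon$ in place of $\varepsilon$. The section of $W_t$ above $x$ is $[F-\alpha_t,F+\beta_t]\cap(0,\sqrt T)$. This gives the identity.

Next, $\alpha_{at}\le\sqrt a\,\alpha_t$ and $\beta_{at}\le\sqrt a\,\beta_t$. So the measure of the part of the section below $F$ grows by a factor of at most $\sqrt a$, and that of the part above $F$ by at most $a$.

Finally, dilating an interval in $(0,\infty)$ by $a$ and keeping its positive part multiplies its measure under $2s\,ds$ by at most $a^2$. ∎

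For each $z\in G$ of positive depth, choose a vector $h=h(z)>0$ with
$$
z+3h\in G,\qquad \sigma(3h)\ge D(z)/2 .
$$
The *core* and the *cap* of $z$ are
$$
K(z)=[z+h,z+2h],\qquad S(z)=\{w\in G:w\ge z+h\}.
$$
For $z\in Z\setminus G$, make the same definitions in $Z\setminus G$ with the order reversed. We call $G$ and $Z\setminus G$ the two *sides*. Put $A=2\cdot3^{d+2}$ and $A_1=(5A)^{d+2}$.

**Lemma 8 (cap covering).** *Fix $t>0$ and a side, and let $H$ be the set of points on that side with $0<D\le t$.*

*(a) For $z\in H$, we have $K(z)\subset S(z)\subset W_t$, and $S(z)$ lies in a box with sides $Ah(z)$. Moreover, $\mu(S(z))\le A_1\mu(K(z))$.*

*(b) There are countably many points $z_j\in H$, with vectors $h^j=h(z_j)$ and pairwise disjoint cores $K_j$, such that each $z\in H$ has an index $j$ with*
$$
z\in5AK_j,\qquad h^j/A\le h(z)\le Ah^j .
$$
*In particular, $\mu(H)\le A_1\sum_j\mu(K_j)$.*

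*Proof.* We treat the side $G$. The other side is identical, since we use $\mu$ only through the dilation bound of Lemma 7.

Since $G$ is a lower set, $K(z)\subset S(z)$. Depth is non-increasing on $G$, so $S(z)\subset W_t$. If $w\in S(z)$, then
$$
\sigma(w-z)\le D(z)\le2\sigma(3h)=A\sigma(h).
$$
All the ratios $(w_i-z_i)/h_i$ are at least one, so each is at most $A$. Thus
$$
S(z)\subset[z,z+Ah]\subset5AK(z),\tag{1}
$$
which proves (a).

Suppose that the cores of $z$ and $z'$ share a point $w$, and write $h'=h(z')$. Then
$$
z'+3h'\ge w+h'\ge z+h+h' .
$$
Hence $z'+3h'\in S(z)$, and (1) gives $h'\le Ah$. By symmetry, $h\le Ah'$. Also $w-2h'\le z'\le w$, so $z'\in5AK(z)$.

Now take a maximal family of pairwise disjoint cores. It is countable, because cores have non-empty interiors, and every core meets one of its members. This proves (b). ∎

### 4.3. Proof of Proposition 6

Let $g$ be admissible and $v>x$. On $[x,v]$ we have $g\le g(x)$ and $f\ge f(v)$. Therefore $F(v)-\sqrt{g(x)}\le\varepsilon[x,v]$, and $g(x)\ge\underline f(x)$. Similarly $g(x)\le\overline f(x)$. Hence $\Psi_n(f)\le\Phi$.

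For the converse, apply Lemma 8 with $t=A^{-(d+2)}$, on a side carrying at least half of $\mu(W_t)$. Write $S_j=S(z_j)$. Removing $S_j$ from $G$, or adding it to $G$ if we are on the other side, gives the subgraph of a block decreasing function $f^{(j)}\le2B$. The difference $|\sqrt{f^{(j)}}-F|$ is the length of the vertical section of $S_j$. By Lemma 8(a),
$$
n\int\big(\sqrt{f^{(j)}}-F\big)^2\le\sigma(Ah^j)\le A^{d+2}t=1 .\tag{2}
$$
So each $f^{(j)}$ is admissible, and the union of the caps has measure at most $\Psi_n(f)$. The cores are disjoint and lie in this union. Lemmas 7 and 8(b) now give
$$
\frac{t\,\Phi}{2A_1}\le\frac{\mu(W_t)}{2A_1}\le\sum_j\mu(K_j)\le\Psi_n(f).\tag{3}
$$
∎

### 4.4. Stability of the band

Let $\mathrm M\phi(z)$ be the supremum of the averages of $|\phi|$ over boxes containing $z$. The strong maximal theorem (Jessen, Marcinkiewicz and Zygmund, 1935 [19]) gives
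$$
\int(\mathrm M\phi)^2\le C\int\phi^2\tag{4}
$$
for Lebesgue measure. It also holds for $\mu$, by the substitution $y=s^2$.

**Lemma 9.** *If $f,g\in\mathcal M_{T/2}$, then $\Phi_T(g)\le C\big(\Phi_T(f)+\int|f-g|\big)$.*

*Proof.* Let $E=G_f\triangle G_g$, so that $\mu(E)=\int|f-g|$, and let $a=2^{d+2}$. Take a point $z\in W_1(g)$ that is in neither $E$ nor $W_a(f)$.

Suppose that $z$ lies in both subgraphs. There is $h$ with $z+2h\in G_f$ and $\sigma(h)>1$. Since $z\in W_1(g)$, we have $z+h\notin G_g$. Hence $[z+h,z+2h]\subset E$. By Lemma 7, $E$ fills a fraction of at least $3^{-(d+2)}$ of $[z,z+2h]$. The case where $z$ lies in neither subgraph is symmetric.

Thus $\mathrm M\mathbf 1_E\ge c$ at all such points, and by (4) they have measure at most $C\mu(E)$. Lemma 7 bounds $\mu(W_a(f))$ by $a\Phi_T(f)$. ∎

## 5. Proof of Theorem 1

The next lemma is the density version of the usual pointwise bound for block estimates (compare [10, 16]).

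**Lemma 10.** *For a block decreasing density $f$ and $u<x<v$,*
$$
\mathbf E_f(f_n(x)-f(u))_+\le CF(u)\,\varepsilon[u,x],\qquad
\mathbf E_f(f(v)-f_n(x))_+\le CF(v)\,\varepsilon[x,v].
$$

*Proof.* See Appendix A1. ∎

**Proposition 11.** *If $f\in\mathcal M_{T/2}$, then $\mathbf E_f\int|f_n-f|\le C\Phi_T(f)$.*

*Proof.* We have $f(x)-f(v)\le2F(x)(F(x)-F(v))$. Optimizing over $v$ in Lemma 10, and using $f_n\ge0$, we obtain at every point
$$
\mathbf E(f-f_n)_+\le CF\min(F,\alpha)\le C(f-\underline f).
$$
For the overshoot, Lemma 10 gives
$$
\mathbf E(f_n(x)-f(x))_+\le f(u)-f(x)+CF(u)\,\varepsilon[u,x].\tag{5}
$$
The infimum of the right side over $u$ is at most $C((F+\beta)^2-f)$. This equals $C(\overline f-f)$ wherever $\overline f<T$.

It remains to treat the set $E=\{\overline f=T\}$, on which $\overline f-f\ge T/2$. Put $\pi(x)=x_1\cdots x_d$ and $\eta=1/(nT)$. Letting $u\to0$ in (5) bounds the overshoot by $CT(1+\sqrt{\eta/\pi(x)})$.

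The set $\{\pi<\eta\}$ is contained in $E$, because $\beta^2\ge1/(n\pi)$. Its volume is of order $\eta\log^{d-1}(e/\eta)$. Summing over the sets $\{\pi<2^{-j}\eta\}$, $j\ge0$, gives
$$
\int_{\pi<\eta}\sqrt{\eta/\pi}\le C\lambda\{\pi<\eta\}.
$$
So the expected overshoot on $E$ integrates to at most $CT\lambda(E)\le C\int_E(\overline f-f)$. ∎

Now let $g\in\mathcal M_{2B}$. Proposition 11 and Lemma 9, with $T=4B$, yield
$$
\mathbf E_g\int|f_n-g|\le C\Big(\Phi_{4B}(f)+\int|f-g|\Big).
$$
Since $f\le B$, we have $4B-f\le3(2B-f)$, and hence $\Phi_{4B}(f)\le3\Phi_{2B}(f)$. Proposition 6 completes the proof. ∎

## 6. Proof of Theorem 2

Write $\Psi=\Psi_n(f)$. We use the hypercube method of Assouad (1983 [1]) and the following standard fact. If two densities satisfy $\int(\sqrt g-\sqrt{g'})^2\le1/(2n)$, their $n$-fold products are within total variation distance $2^{-1/2}$. Every test between them then has average error probability at least $1/7$.

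### 6.1. A hypercube of caps

Take the caps of Section 4.3. By (3), we may keep finitely many of them so that $\Sigma=\sum_j\mu(K_j)\ge c\Psi$.

The caps may overlap, so we thin them out. Put each index in a set $J$ independently with probability $q=1/(2A_1)$, and let
$$
P_j=K_j\setminus\bigcup_{i\in J,\,i\ne j}S_i .
$$
The cores are disjoint and $\mu(S_i)\le A_1\mu(K_i)$. Therefore
$$
\mathbf E\sum_{j\in J}\mu(P_j)\ge q\Sigma-q^2\sum_{i\ne j}\mu(S_i\cap K_j)\ge(q-A_1q^2)\Sigma=\frac{q\Sigma}2 .
$$
Fix $J$ for which $w=\sum_{j\in J}\mu(P_j)\ge c\Psi$.

For $\theta\in\{0,1\}^J$, let $f_\theta$ be obtained by removing, or adding, all the caps with $\theta_j=1$. It is block decreasing, and
$$
\int|f_\theta-f|\le\Psi,\qquad
\int|f_\theta-f_{\theta'}|\ge\sum_{j:\theta_j\ne\theta_j'}\mu(P_j).\tag{6}
$$
Changing $\theta_j$ changes $\sqrt{f_\theta}$ by at most the length of the vertical section of $S_j$. By (2), neighbouring vertices of the hypercube satisfy $\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2\le1/n$.

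Set $\delta=r/(16\Psi)\le1/16$, and define
$$
u_\theta=(1-\delta)f+\delta f_\theta,\qquad m_\theta=\int u_\theta,\qquad g_\theta=u_\theta/m_\theta .
$$
Then $|m_\theta-1|\le1/16$ and $\int|g_\theta-f|\le2\delta\Psi\le r$. If caps are removed, then $u_\theta\le B$. If they are added, then $u_\theta\le2B$ and $m_\theta\ge1$. In both cases $g_\theta\in\mathcal N(f,r)$.

The function $(\sqrt a-\sqrt b)^2$ is jointly convex. Hence, for neighbours,
$$
\int(\sqrt{g_\theta}-\sqrt{g_{\theta'}})^2\le\frac4{m_\theta}\int(\sqrt{u_\theta}-\sqrt{u_{\theta'}})^2\le\frac{8\delta}n\le\frac1{2n}.
$$

### 6.2. The testing argument

Let $\theta$ be uniformly distributed, draw the sample from $g_\theta$, and put $\bar m=\mathbf Em_\theta$. Given an estimate $g_n$, let $\hat\theta$ minimize $\int|\bar mg_n-u_{\hat\theta}|$. Each coordinate of $\hat\theta$ is wrong with probability at least $1/7$. By (6),
$$
\frac{\delta w}7\le\mathbf E\int|u_{\hat\theta}-u_\theta|\le2\bar m\,\mathbf E\int|g_n-g_\theta|+2\,\mathbf E|m_\theta-\bar m|.\tag{7}
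$$

Changing $\theta_j$ changes $m_\theta$ by at most $\delta\mu(S_j)$. By (2) and the Cauchy–Schwarz inequality, $\mu(S_j)=\int|f^{(j)}-f|\le3/\sqrt n$. By (3), $\sum_j\mu(S_j)\le A_1\Psi$. The Efron–Stein inequality thus gives
$$
\mathbf E|m_\theta-\bar m|\le\delta\Big(\sum_j\mu(S_j)^2\Big)^{1/2}\le\delta\big(3A_1\Psi/\sqrt n\big)^{1/2}.
$$
There is a constant $C_0$, depending only on $d$, such that this is at most $\delta w/28$ when $\Psi\ge C_0/\sqrt n$. In that case (7) gives $\mathbf E\int|g_n-g_\theta|\ge c\delta\Psi\ge cr$.

If $\Psi<C_0/\sqrt n$, put $\rho=\min(r,(2n)^{-1/2})\ge cr$. Let $g=(1+\rho)f$ where $x_1$ is below its median under $f$, and $g=(1-\rho)f$ elsewhere. Then $g\in\mathcal N(f,r)$, $\int|g-f|=\rho$, and $\int(\sqrt g-\sqrt f)^2\le\rho^2\le1/(2n)$. Every estimate has expected error at least $\rho/14$ at $f$ or at $g$. ∎

## 7. Proof of Theorem 4

We treat $d=2$ and return to $d=1$ at the end.

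### 7.1. The tree

Extend $F$ to the plane. Set $F=-\infty$ if some coordinate is at least 1. Otherwise, set $F=+\infty$ if some coordinate is at most 0. The extension is non-increasing in each coordinate.

Consider a cell $R=[a,b]$ with sides $\ell=b-a$. Split it if the oscillation of $F$ on its interior exceeds $\varepsilon(R)$. When splitting, halve the first side if
$$
F(b_1+\ell_1,a_2-\ell_2)\le F(a_1-\ell_1,b_2+\ell_2),
$$
and the second side otherwise. The tree is finite because $f$ is bounded.

Every cell with $\ell_1<1$ satisfies
$$
F(b_1+3\ell_1,a_2-\ell_2)\le F(a_1-3\ell_1,b_2+\ell_2).\tag{8}
$$
To see this, apply the rule at the last ancestor whose first side was halved, and use monotonicity. The same holds with the coordinates exchanged.

Suppose that a cell touches the top or bottom of the square. By (8) and the infinite values of $F$, it lies within $3\ell_1$ of the left or right side. The analogous statement holds for cells touching the left or right side. So at most 32 cells of each shape $\ell$ touch the boundary.

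A leaf $R_0$ contributes at most
$$
\int_{R_0}|f-f(R_0)|+\sqrt{p(R_0)/n}\le3\,\varepsilon(R_0)\lambda(R_0)\sup_{\operatorname{int}R_0}F
$$
to the expected error. Summing over shapes, the leaves whose parents touch the boundary contribute at most $C\sqrt{B/n}$. The same bound covers the root, if it is a leaf.

Any other leaf has a parent $R=[a,b]$ with $F(a)-F(b)>\varepsilon(R)$, and contributes at most
$$
3F(a)\varepsilon(R)\lambda(R).\tag{9}
$$
Let $R^-=\{x:a-\ell<x<a\}$. Call $x\in R^-$ *slack* if $\alpha(x)<\varepsilon(R)/10$.

### 7.2. Parents with few slack points

Put $\phi=f-\underline f$. At a point of $R^-$ that is not slack,
$$
\phi\ge F\min(F,\alpha)\ge F(a)\varepsilon(R)/10 .
$$
If such points fill at least half of $R^-$, then $(\mathrm M\sqrt\phi)^2\ge cF(a)\varepsilon(R)$ throughout $R$. The leaves are disjoint. By (4) and (9), those with a parent of this kind contribute at most $C\int\phi\le C\Phi$.

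### 7.3. Parents with many slack points

For the remaining parents, (9) is at most $6F(a)\varepsilon(R)$ times the area of the slack set. We charge this quantity to the cores of Lemma 8, applied to the side $G$ with $t=1$.

For a slack point $x$, put $s=F(x)-\alpha(x)\ge0.9F(x)$ and $z=(x,s)$. The definition of $\alpha$ gives $D(z)=1$. Let $h=h(z)$ and $v=x+3(h_1,h_2)$. Since $3h_3<\alpha(x)<\varepsilon(R)/10$ and $\sigma(3h)\ge1/2$,
$$
9h_1h_2>50\ell_1\ell_2 .
$$
Also $F(v)>s>F(b)$, so $v_1<b_1$ or $v_2<b_2$. By symmetry it suffices to count the slack points with $v_2<b_2$. For them,
$$
3h_2<2\ell_2,\qquad 3h_1>25\ell_1 .
$$
No translate of $R$ to the right by a distance in $[4\ell_1,2h_1]$ is a cell of the tree. Indeed, for such a cell the left side of (8) would be at least $F(v)$, and the right side at most $F(b)$.

Assign $x$ to an index $j$ given by Lemma 8(b). Fix $j$ and the shape $\ell$. Then $\ell_1\le Ah_1^j$ and $\ell_2\ge h_2^j/A$. The assigned points lie in a rectangle with sides $5Ah_1^j$ and $5Ah_2^j$, which meets at most $C$ rows of height $\ell_2$. In each row, the gap just established allows at most four of the parents concerned to start in any interval of length $2h_1^j/A$. So at most $C$ parents are concerned. For each of them, the assigned points lie in a set of area at most $C\ell_1h_2^j$.

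Let $s_j$ be the last coordinate of the centre of $K_j$. Since $z\in5AK_j$ and $h_3^j\le s_j$, we have $F(a)\le s/0.9\le Cs_j$. Summing over dyadic side lengths, the total charge to $j$ is at most
$$
C\sum_{\ell_1\le Ah_1^j}\ \sum_{\ell_2\ge h_2^j/A}\frac{s_j\ell_1h_2^j}{\sqrt{n\ell_1\ell_2}}
\le Cs_j\sqrt{\frac{h_1^jh_2^j}n}\le C\mu(K_j).
$$
The last step uses $\mu(K_j)=2s_jh_1^jh_2^jh_3^j$ and $\sigma(h^j)\ge\sigma(h/A)\ge c$. The cores are disjoint subsets of $W_1$, so the charges sum to at most $C\Phi$. Proposition 6 finishes the case $d=2$.

For $d=1$, use the same criterion for splitting. At most two cells per level touch the boundary. A slack point would give both $3h_1>50\ell_1$ and $3h_1<2\ell_1$, so there are none, and Section 7.2 suffices. ∎

## 8. Proof of Theorem 5

### 8.1. The densities and a parity lemma

Take $k=2$ in part (i) and $k=3$ in part (ii). Define a lower set $L\subset(0,1)^k$ by, respectively,
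$$
L=\{y:y_1+y_2<1\},\qquad L=\Big\{y:\sum_{i=1}^3\lfloor my_i\rfloor<\tfrac32(m-1)\Big\}.
$$
By symmetry, $\lambda(L)=1/2$. Write $x=(x',x'',x''')$ with $x',x''\in(0,1)^k$, and factor boxes in the same way. Empty products equal one. Put
$$
\Omega=\{x:x'\in L\text{ or }x''\in L\},\qquad f=\tfrac43\mathbf 1_\Omega .
$$

**Lemma 12.** *These densities satisfy the bounds on $\Psi_n(f)$ in Theorem 5.*

*Proof.* See Appendix A2. ∎

Overlapping boxes can treat the two sets making up $\Omega$ separately. A partition must place many corners where their boundaries meet. We prove this by corner counting, a classical device for tilings (Wagon, 1987 [20]).

Let $\Gamma_\rho$ be the set of $y$ for which all points $y+\rho e$, $e\in\{0,1\}^k$, lie in $(0,1)^k$ and exactly the largest one lies outside $L$. Then $\lambda(\Gamma_\rho)\ge c\rho$ in both cases that we need:

- For $k=2$ and $\rho\le1/4$, the set $\Gamma_\rho$ is the strip $1-2\rho\le y_1+y_2<1-\rho$.
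- For $k=3$ and $\rho=1/m$, it consists of the grid cubes with indices in $\{0,\dots,m-2\}^3$ summing to $3m/2-4$. There are at least $cm^2$ of them.

Let $\Gamma=\Gamma_\rho\times\Gamma_\tau\times(0,1)^{d-2k}$. Let $\Gamma^*$ be the union of its $4^k$ translates by the vectors $(\rho e',\tau e'',0)$, where $e',e''\in\{0,1\}^k$.

**Lemma 13.** *For every finite family $\mathcal R$ of disjoint boxes, with union $U$,*
$$
4^{-k}\lambda(\Gamma)\le\lambda\big((U\triangle\Omega)\cap\Gamma^*\big)+\sum_{R\in\mathcal R}\min(\lambda(R'),\rho^k)\min(\lambda(R''),\tau^k)\,\lambda(R''').
$$

*Proof.* For $x\in\Gamma$, exactly $4^k-1$ of the points $x+(\rho e',\tau e'',0)$ are in $\Omega$. Except for a set of $x$ of measure at most $4^k\lambda((U\triangle\Omega)\cap\Gamma^*)$, none of these points is in $U\triangle\Omega$. Then some $R\in\mathcal R$ contains an odd number of them.

That number is a product of $2k$ factors from $\{0,1,2\}$, so every factor equals one. For an interval $I$, the set of $y$ such that exactly one of $y,y+\rho$ lies in $I$ has length $2\min(\lambda(I),\rho)$. Multiply over the coordinates and sum over $R$. ∎

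Call a box of the partition *inner* if at least half of it lies in $\Omega$, and let $U_0$ be the union of the inner boxes. On any box $R$, a constant has error at least $\frac43\min(\lambda(R\cap\Omega),\lambda(R\setminus\Omega))$. Hence
$$
\lambda(U_0\triangle\Omega)\le\int|g_n-f| .\tag{10}
$$
Write $\mathcal E=\mathbf E_f\int|g_n-f|$.

### 8.2. Non-random partitions

We have $\mathcal E\ge\sum_R\mathbf E|N(R)/n-p(R)|$. A binomial $(n,p)$ variable $N$ with $p\le1/2$ satisfies
$$
\mathbf E|N/n-p|\ge c\min(p,\sqrt{p/n})
$$
(see Berend and Kontorovich, 2013 [3]). At most one box has $p(R)>1/2$.

Let $\mathcal R$ consist of the inner boxes of volume at least $1/n$. The other inner boxes have total volume at most $C\mathcal E$. With (10), this gives
$$
\lambda(U\triangle\Omega)\le C\mathcal E,\qquad \sum_{R\in\mathcal R}\sqrt{\lambda(R)}\le C\sqrt n\,\mathcal E+1 .
$$
Apply Lemma 13 with $k=2$, divide by $\rho\tau$, and sum over all $\rho,\tau\in[n^{-1/4},1/4]$ that are powers of two. We have
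$$
\sum_{\rho,\tau}\frac1{\rho\tau}\le4\sqrt n,\qquad \sum_\rho\frac{\min(a,\rho^2)}\rho\le4\sqrt a\quad(a\ge0).
$$
It follows that $c\log^2n\le C\sqrt n\,\mathcal E+C$. This proves (i).

### 8.3. Dyadic partitions chosen from the data

A data-dependent rule may look for boxes whose counts happen to be accurate. We first show that such boxes cover little of $\Gamma^*$.

Take $\rho=\tau=1/m$ and $0<\delta\le1/3$. For a dyadic box $R$, put $\nu=\frac43n\lambda(R)$, and call $R$ *lucky* if
$$
|N(R)-\nu|<\delta\min(\nu,\sqrt\nu).
$$
Since $n$ is a power of two, $\nu=2^i/3$ for an integer $i$. Its distance to the integers is $\min(\nu,1/3)$. So no box with $\nu<1$ is lucky. Neither is the whole cube.

For any other box, $1\le\nu\le2n/3$. The defining interval contains no integer unless $\delta\sqrt\nu>1/3$. It therefore contains at most $5\delta\sqrt\nu$ integers, all in $[2\nu/3,3n/4]$. By Stirling's formula, a binomial variable with $n$ trials takes each such value with probability at most $C/\sqrt\nu$, whatever its success probability. Thus each box is lucky with probability at most $C\delta$.

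A point lies in at most $C\log^dn$ dyadic boxes with $\nu\ge1$. Let $Y$ be the union of all lucky boxes. Taking $\delta=c/\log^dn$ with $c$ small enough, we obtain
$$
\mathbf E\lambda(Y\cap\Gamma^*)\le\tfrac12\,4^{-k}\lambda(\Gamma).\tag{11}
$$

Now fix the sample and any dyadic partition. An inner box that is not lucky contributes at least $\delta\min(\nu,\sqrt\nu)/(2n)$ to the error. Let $\mathcal R$ consist of the inner boxes that are not lucky and have $\nu\ge1$. Using (10),
$$
\lambda\big((U\triangle\Omega)\setminus Y\big)\le\frac C\delta\int|g_n-f|,\qquad
\sum_{R\in\mathcal R}\sqrt{\lambda(R)}\le\frac{C\sqrt n}\delta\int|g_n-f| .
$$
Each summand in Lemma 13 is at most $m^{-3}\sqrt{\lambda(R)}$. Taking expectations in that lemma and using (11) gives
$$
cm^{-2}\le\frac C\delta\,(1+m^{-3}\sqrt n)\,\mathcal E\le\frac{Cm}\delta\,\mathcal E .
$$
Hence $\mathcal E\ge c\delta m^{-3}\ge cn^{-3/8}/\log^dn$. ∎

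## 9. Conclusion

For bounded block decreasing densities, counts in boxes suffice to reach the local minimax risk. The restriction that has a price is that the boxes form a partition. For fixed $B$, the best non-random partition loses at most a constant factor when $d\le2$, and can lose an unbounded factor when $d\ge4$. We do not know what happens for $d=3$, or whether the loss can be a power of $n$ for $d=4,5$.

The planar tree of Section 7 chooses each direction by comparing two values just outside the cell. It would be interesting to know whether a cellular rule of bounded complexity can imitate it, perhaps with access to the counts of neighbouring cells. Our constants also grow quickly with $d$, and their correct order is open.

## 10. Appendix A1: proof of Lemma 10

For $m$ i.i.d. points in $\mathbb R^d$, the expected supremum over boxes of the absolute difference between the count and its mean is at most $C\sqrt m$. This is the chaining bound for Vapnik–Chervonenkis classes (Devroye and Lugosi, 2001 [12], Chapters 3 and 4). Conditioning on $N(Q)$, we obtain for every box $Q$
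$$
\mathbf E\sup_{R\subset Q}|N(R)-np(R)|\le C\,\mathbf E\sqrt{N(Q)}+\mathbf E|N(Q)-np(Q)|\le C\sqrt{np(Q)}.\tag{12}
$$

Since $p[u,w]\le f(u)\lambda[u,w]$,
$$
f_n(x)-f(u)\le\sup_{w>x}\frac{N[u,w]-np[u,w]}{n\lambda[u,w]} .
$$
Group the points $w$ by the vector $j$ of non-negative integers for which
$$
2^{j_i}\le\frac{w_i-u_i}{x_i-u_i}<2^{j_i+1},\qquad 1\le i\le d .
$$
Write $|j|=\sum_i j_i$. The boxes $[u,w]$ in group $j$ have volume at least $2^{|j|}\lambda[u,x]$. They lie in one box of probability at most $2^{|j|+d}f(u)\lambda[u,x]$. By (12), the group contributes at most $C2^{-|j|/2}F(u)\varepsilon[u,x]$. Summing over $j$ proves the first inequality.

For the second, we may assume $f(v)>0$. Keep each point $X_i\le v$ independently with probability $f(v)/f(X_i)$, and discard all other points. The resulting counts $\tilde N$ satisfy $\tilde N\le N$ and $\mathbf E\tilde N[w,v]=nf(v)\lambda[w,v]$. Thus
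$$
f(v)-f_n(x)\le\sup_{w<x}\frac{\mathbf E\tilde N[w,v]-\tilde N[w,v]}{n\lambda[w,v]} .
$$
Inequality (12) holds for $\tilde N$ with $f(v)\lambda$ in place of $p$, and the same grouping completes the proof. ∎

## 11. Appendix A2: proof of Lemma 12

By Proposition 6 it suffices to bound $\Phi$. For $y\in L$, let $V(y)$ be the supremum of $\lambda[y,v]$ over $v\in L$. For $y\notin L$, let it be the supremum of $\lambda[u,y]$ over $u\in(0,1)^k\setminus L$.

On $\Omega$ we have $\overline f-f\le C(nx_1\cdots x_d)^{-1/2}$, which integrates to $C/\sqrt n$. If $x'\in L$, then
$$
f-\underline f\le C\min\{1,(n_1V(x'))^{-1/2}\},\qquad n_1=n\prod_{i>k}(1-x_i),\tag{13}
$$
and the case $x''\in L$ is symmetric. Off $\Omega$,
$$
\overline f\le C\min\{1,(n_2V(x')V(x''))^{-1}\},\qquad n_2=n\prod_{i>2k}x_i .\tag{14}
$$

*Part (i).* We have $V(y)\ge(y_1+y_2-1)^2/4$, and $|y_1+y_2-1|$ has a bounded density when $y$ is uniform. For $a>0$, both
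$$
\int_0^1\min\Big(1,\frac1{s\sqrt a}\Big)ds\qquad\text{and}\qquad\int_0^1\!\!\int_0^1\min\Big(1,\frac1{as^2t^2}\Big)ds\,dt
$$
are at most $C\log(e+a)/\sqrt a$. Take $a=n_1$ and $a=n_2$, both at most $n$, and integrate over the remaining coordinates. This gives $\Phi\le C\log(en)/\sqrt n$.

*Part (ii).* Partition $(0,1)^3$ into the maximal dyadic cubes contained in $L$ or in its complement. Their sides $\rho$ are at least $1/m$. The parent of such a cube meets both sets. Since $L$ is a lower set, each diagonal chain of cubes of a given side contains at most one such parent. So there are at most $C\rho^{-2}$ maximal cubes of side $\rho$. For $\kappa\in\{1/2,3/4\}$, it follows that
$$
\int V^{-\kappa}\le C\sum_{\rho\ge1/m}\rho^{-2}\rho^{3(1-\kappa)}\le Cm^{3\kappa-1}.
$$
Thus (13) integrates to at most $C\sqrt{m/n}$. Using $\min(1,a)\le a^{3/4}$, we see that (14) integrates to at most $Cn^{-3/4}m^{5/2}$. Both equal $Cn^{-7/16}$. ∎

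## 12. Appendix A3: proof of Corollary 3

The first inequality is Theorem 1 with $g=f$. For the second, let $x$ be an interior point of $R=[a,b]\in\mathcal P$. Take $u=(a+x)/2$, $v=(x+b)/2$ and $\xi=\max(\varepsilon[u,x],\varepsilon[x,v])$. Then
$$
\overline f(x)-\underline f(x)\le\min\{2B,\ f(u)-f(v)+4F(u)\xi+\xi^2\}.
$$
Since $F(u)\le\sqrt{f(R)}+\sqrt{|f(u)-f(R)|}$, this is at most
$$
3|f(u)-f(R)|+|f(v)-f(R)|+4\xi\sqrt{f(R)}+\min(2B,3\xi^2).
$$
Integrate over $x\in R$. The first two terms give at most $C\int_R|f-f(R)|$. The third gives at most $C\sqrt{p(R)/n}$, and the last at most $C\log^d(enB)/n$. Sum over $R$ and use Proposition 6. ∎
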